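\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bfSigma}{\boldsymbol{\Sigma}}
\newcommand{\bfPi}{\boldsymbol{\Pi}}
\newcommand{\bfDelta}{\boldsymbol{\Delta}}
\newcommand{\CE}{\mathsf{CE}}
\newcommand{\CL}{\mathsf{CL}}
\newcommand{\IMP}{\mathsf{IMP}}
\newcommand{\cat}{{}^\frown}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rk}{rk}
\setenumerate[1]{label={(\arabic*)}}

\begin{document}

\title{The set-theoretic strength of computable learning on a cone}
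\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Akbari and Harrison-Trainor proved three theorems saying that a natural hypothesis class which is PAC learnable is computably PAC learnable. Here ``natural'' is made precise using degree-invariant families and cones of Turing degrees. We find the exact strength of each theorem for analytic and for coanalytic families. Their theorems on c.e.-represented and on closed classes, extended to analytic families, are each equivalent to analytic determinacy. Their theorem on improper learning needs no extra axiom for analytic families. For coanalytic families it is equivalent to $\bfPi^1_2$-determinacy, and so yields an inner model with a Woodin cardinal. The lower bounds come from a strengthening of Harrington's theorem: if some real has no sharp, then a coanalytic set chooses exactly one real from each of cofinally many Turing degrees.
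\end{abstract}

\section{Introduction}

A class of binary hypotheses on $\mathbb{N}$ is Probably Approximately Correct (PAC) learnable exactly when its VC dimension is finite. Agarwal, Ananthakrishnan, Ben-David, Lechner, and Urner \cite{AABLU} asked for the learner to be computable, and showed that the resulting notion of \emph{CPAC} learning is strictly stronger. Sterkenburg \cite{Sterkenburg} showed that this remains so for \emph{improper} learners, which may output hypotheses from outside the class. Delle Rose, Kozachinskiy, Rojas, and Steifer \cite{DKRS} then characterized improper CPAC learning.

These counterexamples refer to a numbering of programs or proofs, and Akbari and Harrison-Trainor \cite{AH} argued that this cannot be avoided. They model a natural class by its family of relativizations $x \mapsto \mc{H}_x$, which should depend only on the Turing degree of the oracle $x$. They prove that a PAC-learnable family of this kind is CPAC-learnable relative to every sufficiently powerful oracle, or \emph{on a cone}, in three situations. The learner is proper if the classes are c.e.-represented (their Theorem 4.1) or topologically closed (Theorem 4.2); both proofs use Borel determinacy. For arbitrary classes there is an improper learner, assuming the Axiom of Determinacy (Theorem 4.5), and analytic determinacy is enough if the family is Borel (Corollary 4.6). They end by asking whether the last two results can fail in a model of ZFC such as $L$. (All our references are to the July 2024 version of \cite{AH}.)

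In this paper we ask how far these theorems can be pushed, either by allowing more complicated families or by assuming less determinacy. One might expect an undetermined set of degrees to give a counterexample at once, by switching between two classes according to whether $x$ is in the set. This does not work, because a single oracle can supply learners for both classes. In a counterexample, $\mc{H}_x$ must carry infinitely much information which is determined by the degree of $x$ but not computable from $x$. Our main results say that such information is available precisely when determinacy fails. We give informal statements here, and the formal one is Theorem \ref{thm:main}.

\begin{theorem}[Informal]
The theorems on c.e.-represented classes and on closed classes extend from Borel families to analytic families if and only if every real has a sharp.
\end{theorem}

\noindent So neither theorem can be extended in ZFC by even one step beyond the Borel families. The counterexamples have VC dimension at most one, and all of their hypotheses have finite support.

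\begin{theorem}[Informal]
The theorem on improper learning holds for coanalytic families if and only if $\bfPi^1_2$-determinacy holds.
\end{theorem}

\noindent By theorems of Woodin and Neeman, $\bfPi^1_2$-determinacy is equivalent in ZFC to the existence of an $\omega_1$-iterable $M_1^\sharp(x)$ for every real $x$ \cite[Corollary 2.2]{MSW}. The conclusion of Theorem 4.5 of \cite{AH} therefore has at least the strength of a Woodin cardinal. The counterexamples here have at most two hypotheses in each class. One step lower, the situation is quite different.

\begin{theorem}[Informal]
The theorem on improper learning holds for analytic families with no additional axiom.
\end{theorem}

\noindent This settles the closing question of \cite{AH}. Their Theorem 4.5 fails in $L$, while their Corollary 4.6 holds in every model of ZFC.

The lower bounds rest on a result about the Turing degrees alone. A \emph{cofinal selector} is a set $B \subseteq 2^{\mathbb{N}}$ which contains at most one real from each Turing degree, and such that every real is computable from a member of $B$.

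\begin{theorem}\label{thm:selector}
\leavevmode
\begin{enumerate}
\item There is a coanalytic cofinal selector if and only if analytic determinacy fails.
\item There is a $\bfSigma^1_2$ cofinal selector if and only if $\bfPi^1_2$-determinacy fails.
\end{enumerate}
\end{theorem}

\noindent Such selectors are easy to find if $V = L$. The point is that the failure of determinacy is enough, however far the universe is from $L$.

The closest earlier work is Harrington's theorem \cite{Harrington} that if $a^\sharp$ does not exist, then there is a degree-invariant analytic set which neither contains nor avoids a cone. Part (1) strengthens this: where Harrington extracts one bit from a degree, we extract an entire real of that degree. We take from him the use of Steel's forcing with tagged trees \cite{Steel}, and the idea of asking which constructible sets have $x$-computable codes. (See \cite{Sami} for another proof, and \cite{Manthe} for a recent comparison of the known proofs.) Writing a real into a pattern on the ordinals is also an old device, as in \cite{McAloon}. What is new is an arrangement of infinitely many independent failures of Harrington's condition, whose pattern spells out the oracle itself. It needs only weak covering, and so applies to the core model as well as to $L$. Versions of Martin's conjecture have been reversed to determinacy by Chong, Wang, and Yu \cite{CWY} and by Bard \cite{Bard}, but those statements include a dichotomy on a cone, which the learning theorems do not.

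\section{Preliminaries and notation}

Our base theory is ZF + DC, so all results hold in ZFC. We identify reals and hypotheses with subsets of $\mathbb{N}$. We write $\Phi_e^x$ for the $e$th partial $x$-computable function, $x'$ for the jump of $x$, and $\omega_1^x$ for the least ordinal with no $x$-computable copy.

\subsection{Computable learning theory}

We use the agnostic definitions of \cite{AH}, and hypothesis classes are nonempty. A class is \emph{CPAC$^x$-learnable} if it has an $x$-computable PAC learner, whose outputs are programs for $x$-computable hypotheses. It is \emph{SCPAC$^x$-learnable} if the sample size function can also be taken $x$-computable. It is \emph{c.e.-represented} relative to $x$ if it consists of the functions computed, with oracle $x$, by an $x$-c.e.\ set of programs.

An \emph{empirical risk minimizer} (ERM) for $\mc{H}$ maps each sample to a member of $\mc{H}$ making the fewest errors on it. A \emph{$d$-witness} for $\mc{H}$ maps each $(d+1)$-tuple of points to a labeling of that tuple which no member of $\mc{H}$ realizes.

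\begin{theorem}[\cite{Sterkenburg,DKRS}]\label{thm:fund}
Let $\mc{H}$ have finite VC dimension.
\begin{enumerate}
\item $\mc{H}$ is properly SCPAC$^x$-learnable if and only if it has an $x$-computable ERM.
\item $\mc{H}$ is improperly CPAC$^x$-learnable if and only if it is improperly SCPAC$^x$-learnable, if and only if it has an $x$-computable $d$-witness for some $d$.
\end{enumerate}
\end{theorem}

\subsection{Determinacy and inner models}

We use Shoenfield absoluteness, Kond\^o's uniformization theorem, and basic forcing freely \cite{Jech,Kechris}. We also use the Spector--Gandy theorem, in the form that a property of $t \geq_T a$ which is uniformly $\Sigma_1$ over $L_{\omega_1^t}[t]$, in the parameters $t$ and $a$, is $\Pi^1_1(a)$.

The deeper results we need are listed next. As is customary, we use them relativized to a real $a$. An inner model $M$ has \emph{weak covering} if $(\kappa^+)^M = \kappa^+$ for every singular cardinal $\kappa$.

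\begin{theorem}\label{thm:facts}
\leavevmode
\begin{enumerate}
\item \textup{(Martin \cite{Martin70}, Harrington \cite{Harrington})} Analytic determinacy holds if and only if every real has a sharp.
\item \textup{(Martin; see \cite{KS})} $\bfDelta^1_2$-determinacy implies $\bfPi^1_2$-determinacy.
\item \textup{(ZFC; Jensen \cite{DJ})} If $a^\sharp$ does not exist, then $L[a]$ has weak covering.
\item \textup{(ZFC; Jensen and Steel \cite[Theorem 1.1]{JS})} Suppose that no inner model containing $a$ has a Woodin cardinal. Then there is an inner model $K(a)$ of ZFC with weak covering, defined from $a$ by a formula which defines the same class in every set-generic extension.
\item \textup{(ZFC; Woodin, see \cite[Section 6]{Neeman})} If $\delta$ is a Woodin cardinal and $a$ is a real in the ground model, then $\mathrm{Col}(\omega,\delta)$ forces $\Delta^1_2(a)$-determinacy.
\end{enumerate}
\end{theorem}

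\section{The on-a-cone principles}

A \emph{cone} is a set of the form $\{x : x \geq_T b\}$. A set is \emph{cofinal} if it meets every cone, and \emph{degree-invariant} if it is closed under $\equiv_T$. Any countably many cones have a cone in their intersection. Martin \cite{Martin68} showed that a determined degree-invariant set contains a cone or is disjoint from one. This applies in particular to Borel sets \cite{Martin75}.

A family of hypothesis classes $x \mapsto \mc{H}_x$ is \emph{degree-invariant} if $\mc{H}_x = \mc{H}_y$ whenever $x \equiv_T y$. It is Borel, analytic, or coanalytic if the set $\{(x,h) : h \in \mc{H}_x\}$ is.

\begin{definition}
Let $\Gamma$ be a pointclass. In the following statements, $\mc{H}$ ranges over the degree-invariant families in $\Gamma$ which are PAC-learnable on a cone.
\begin{itemize}[leftmargin=5em]
\item[$\CE(\Gamma)$:] If $\mc{H}_x$ is c.e.-represented relative to $x$ on a cone, then $\mc{H}_x$ is properly SCPAC$^x$-learnable on a cone.
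\item[$\CL(\Gamma)$:] If $\mc{H}_x$ is closed on a cone, then $\mc{H}_x$ is properly SCPAC$^x$-learnable on a cone.
\item[$\IMP(\Gamma)$:] $\mc{H}_x$ is improperly SCPAC$^x$-learnable on a cone.
\end{itemize}
\end{definition}

\noindent These correspond to Theorems 4.1, 4.2, and 4.5 of \cite{AH}.

\begin{theorem}\label{thm:main}
Over ZF + DC, each principle is provable or is equivalent to a determinacy hypothesis, as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccc}
$\Gamma$ & Borel & analytic & coanalytic \\ \hline
$\CE(\Gamma)$ & provable & analytic determinacy & analytic determinacy \\
$\CL(\Gamma)$ & provable & analytic determinacy & $\bfPi^1_2$-determinacy \\
$\IMP(\Gamma)$ & provable & provable & $\bfPi^1_2$-determinacy
\end{tabular}
\end{center}
The same holds with CPAC in place of SCPAC.
\end{theorem}

The first two entries of the first column are from \cite{AH}. We prove the upper bounds in Section \ref{sec:pos} and the lower bounds in Section \ref{sec:neg}.

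\section{Positive results}\label{sec:pos}

By replacing $\mc{H}_x$ with $\{\emptyset\}$ outside of a cone, we may assume that the hypotheses of each principle hold for all $x$.

\subsection{Analytic families without extra axioms}

A single coanalytic set of degrees need not contain or avoid a cone. But to find a witness function, we only need to choose one set from a cover.

\begin{lemma}\label{lem:cover}
If countably many degree-invariant coanalytic sets $A_n$ cover a cone, then one of them contains a cone.
\end{lemma}
\begin{proof}
Let $X$ be the cone. The sets $X \setminus A_n$ are analytic and have empty intersection. By Novikov's separation theorem \cite[28.5]{Kechris}, they have Borel supersets with empty intersection. Taking complements gives Borel sets $E_n \subseteq A_n$ which cover $X$. The closure of $E_n$ under $\equiv_T$ is Borel, as there are only countably many reductions, and it is still contained in $A_n$. These closures cannot all be disjoint from cones, so one of them contains a cone.
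\end{proof}

\begin{theorem}\label{thm:analytic}
$\IMP(\mathrm{analytic})$ holds.
\end{theorem}
\begin{proof}
For a tuple of points $\bar u$ and a labeling $\bar\ell$ of it, let
\[ A_{\bar u,\bar\ell} = \{x : \text{no $h \in \mc{H}_x$ gives $\bar u$ the labeling $\bar\ell$}\}. \]
These sets are degree-invariant and coanalytic. Hence so are the sets
\[ \{x : VC(\mc{H}_x) \leq d\} = \bigcap_{\bar u \in \mathbb{N}^{d+1}} \ \bigcup_{\bar\ell \in 2^{d+1}} A_{\bar u,\bar\ell}. \]
By Lemma \ref{lem:cover}, for some $d$ this set contains a cone. By the lemma again, for each $\bar u \in \mathbb{N}^{d+1}$ there is a labeling $w(\bar u)$ such that $A_{\bar u,w(\bar u)}$ contains a cone. If $x$ lies in all of these cones and computes $w$, then $w$ is an $x$-computable $d$-witness for $\mc{H}_x$. Now apply Theorem \ref{thm:fund}.
\end{proof}

\subsection{The remaining upper bounds}

Here we only need to keep track of complexity in the arguments of \cite{AH}.

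\begin{proposition}\label{prop:upper}
$\CE(\mathrm{Borel})$ and $\CL(\mathrm{Borel})$ hold. Analytic determinacy implies $\CE(\mathrm{analytic})$, $\CL(\mathrm{analytic})$, and $\CE(\mathrm{coanalytic})$. Finally, $\bfPi^1_2$-determinacy implies $\CL(\mathrm{coanalytic})$ and $\IMP(\mathrm{coanalytic})$.
\end{proposition}
\begin{proof}
The principle $\CL(\mathrm{Borel})$ is Theorem 4.2 of \cite{AH}. For the others, let $T_x$ be the tree of initial segments of members of $\mc{H}_x$, and for a string $\sigma$ let $E_\sigma = \{x : \sigma \in T_x\}$. This degree-invariant set is analytic if the family is analytic, and $\bfSigma^1_2$ if the family is coanalytic. If the classes are c.e.-represented, then the quantifier over $h \in \mc{H}_x$ can be replaced by a quantifier over programs. So in that case $E_\sigma$ is Borel for Borel families and coanalytic for coanalytic families.

In every case, our assumption implies that each $E_\sigma$ contains or avoids a cone. So there is a tree $T$ such that $T_x = T \leq_T x$ on a cone. From $T$ we can compute which labelings of a given finite set are realized in $\mc{H}_x$. This gives a witness function. It also gives, for each sample, a realized labeling with the fewest errors. If $\mc{H}_x$ is c.e.-represented, we search for a hypothesis with this labeling. If $\mc{H}_x$ is closed, we take the leftmost path of $T$ with this labeling. Either way we have an $x$-computable ERM, and Theorem \ref{thm:fund} applies.
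\end{proof}

\section{Negative results}\label{sec:neg}

We first turn selectors into families which cannot be learned. The rest of the section constructs the selectors.

\subsection{From selectors to hypothesis classes}

A selector singles out one oracle $t$ in a degree, and hence one numbering of programs. We can then use the counterexamples of \cite{AABLU} and \cite{Sterkenburg}, relativized to $t$, without losing degree-invariance.

\begin{proposition}\label{prop:examples}
Let $B$ be a cofinal selector. There are degree-invariant families as follows, in which every class is closed and has VC dimension at most one.
\begin{enumerate}
\item If $B$ is coanalytic: an analytic family, with every $\mc{H}_x$ c.e.-represented relative to $x$, such that $\mc{H}_t$ is not properly CPAC$^t$-learnable for any $t \in B$.
\item If $B$ is coanalytic: a coanalytic family, with every $\mc{H}_x$ c.e.-represented relative to $x$, such that $\mc{H}_t$ is not improperly CPAC$^t$-learnable for any $t \in B$.
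\item If $B$ is $\bfSigma^1_2$: a coanalytic family, with $|\mc{H}_x| \leq 2$ for every $x$, such that $\mc{H}_t$ is not improperly CPAC$^t$-learnable for any $t \in B$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Identify the domain computably with $\mathbb{N} \sqcup \mathbb{N}^2$. Let $\mc{F}$ consist of $\emptyset$, the sets $\{e\}$, and the sets $\{e,(e,s)\}$, for $e,s \in \mathbb{N}$. This class is closed and computably listable. It has VC dimension one, since a member containing $(e,s)$ also contains $e$. Let
\[ \mc{P}^t = \{\emptyset\} \cup \big\{ \{e,(e,s)\} : \text{$\Phi_e^t(e)$ halts in exactly $s$ steps} \big\} \subseteq \mc{F}. \]
This class is c.e.-represented relative to $t$. It is closed, because its members are pairwise disjoint and include $\emptyset$. Define
\[ \mc{H}_x = \{ h \in \mc{F} : \forall t \equiv_T x \ (t \in B \rightarrow h \in \mc{P}^t) \}. \]
The quantifier over $t$ is countable, so the family is analytic. We have $\mc{H}_x = \mc{P}^t$ if the degree of $x$ contains some $t \in B$, and $\mc{H}_x = \mc{F}$ otherwise.

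Suppose that $\mc{P}^t$ has a proper $t$-computable learner, and let $m$ be a sufficient sample size for $\epsilon = \delta = 1/2$. Consider the distribution concentrated on the point $e$ with label $1$. Its only sample of size $m$ consists of $m$ copies of this example; let $h$ be the learner's output on it. If $e \in t'$, then some member of $\mc{P}^t$ has error zero, so $h(e) = 1$. If $e \notin t'$, then $h(e) = 0$ because $h \in \mc{P}^t$. Thus $t' \leq_T t$, a contradiction.

(2) Computably choose pairwise disjoint tuples $I_{e,d}$, where $I_{e,d}$ consists of $d+1$ distinct even numbers. If $\Phi_e^t(I_{e,d})$ converges to a labeling of $I_{e,d}$, let $q^t_{e,d}$ be the set of points which it labels $1$. Let $\mc{Q}^t$ consist of $\emptyset$ and these sets. This class is c.e.-represented relative to $t$. Its members are pairwise disjoint, so it is closed and has VC dimension at most one. No $\Phi_e^t$ is a $d$-witness for it, since $q^t_{e,d}$ realizes the labeling $\Phi_e^t(I_{e,d})$. By Theorem \ref{thm:fund}, the coanalytic family
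\[ \mc{H}_x = \{\emptyset\} \cup \{h : \exists t \equiv_T x \ (t \in B \wedge h \in \mc{Q}^t)\} \]
is as required.

(3) By Kond\^o's theorem there is a function with domain $B$ whose graph $P \subseteq 2^{\mathbb{N}} \times 2^{\mathbb{N}}$ is coanalytic. Let
\[ g^{t,w} = \bigcup \mc{Q}^t \ \cup \ \{2n+1 : n \in t \oplus w\}, \qquad
\mc{H}_x = \{\emptyset\} \cup \{ g^{t,w} : (t,w) \in P,\ t \equiv_T x \}. \]
Each class has at most two members. The family is coanalytic, because $t$ and $w$ can be read off from the odd part of $g^{t,w}$. On $I_{e,d}$ the hypothesis $g^{t,w}$ agrees with $q^t_{e,d}$ whenever the latter is defined. So for $t \in B$ there is again no $t$-computable witness for $\mc{H}_t$.
\end{proof}

\begin{remark}
Under $V = L$, the $<_L$-least members of the degrees form a $\Sigma^1_2$ selector, so the family in (3) can be made unlearnable relative to \emph{every} oracle. In ZFC, the construction in (2) can be applied to an arbitrary choice of one real from each degree. This shows that Theorem 4.1 of \cite{AH}, which is stated with no definability assumption, does need one. Its proof treats the family as Borel.
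\end{remark}

\subsection{Reading a real off from its degree}

Let $U \subseteq \omega^{<\omega}$ be a tree and $\sigma \in U$. By $\in$-recursion on a set $s$, say that $\sigma$ \emph{codes} $s$ in $U$ if
\begin{itemize}
\item every child of $\sigma$ in $U$ codes a member of $s$, and
\item every member of $s$ is coded by a child of $\sigma$ in $U$.
\end{itemize}
A node codes at most one set. The tree $U$ codes $s$ if its root does, and then $U$ is well-founded of rank $\rk(s)$. Let $C(x)$ be the collection of sets coded by $x$-computable trees. It is transitive, its ordinals are less than $\omega_1^x$, and $C(x) \subseteq C(y)$ whenever $x \leq_T y$.

\begin{definition}
Let $k$ be a function whose domain is an ordinal; we think of $k$ as a key. Put
\[ Z(k,x) = \{\xi \in \dom k : k(\xi) \not\subseteq C(x)\}. \]
If $\xi_0 < \xi_1 < \cdots$ are the first $\omega$ limit ordinals in $Z(k,x)$, let
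\[ R(k,x) = \{n : \xi_n + 1 \notin Z(k,x)\}. \]
If there are only finitely many limit ordinals in $Z(k,x)$, or if $k$ is not a function on an ordinal, let $R(k,x) = \emptyset$.
\end{definition}

The real $R(k,x)$ depends only on $k$ and the degree of $x$. Moreover, $R$ is uniformly $\Delta_1$ over admissible sets containing $\omega$. To see this, let $J(s,x)$ be the set of pairs $(e,\sigma)$ such that $\Phi_e^x$ is the characteristic function of a tree in which $\sigma$ codes $s$. The two clauses above define $J$ by $\Sigma_1$-recursion on $s$. So the relation $s \in C(x)$ is $\Delta_1$, and we obtain $Z$ and $R$ by $\Delta_1$-separation and a recursion of length $\omega$.

Fix a real $a$. We use two ways of listing keys $k^x_\xi$, for $x \geq_T a$ and ordinals $\xi$.
\begin{enumerate}[label=(\Alph*)]
\item $k^x_\xi$ is the $\xi$th element of $L[a]$ in its canonical well-order.
\item If $\xi$ is the G\"odel code of a triple $(\alpha,\beta,m)$ with $\omega,\beta < \alpha$ and $m < \omega$, then
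\[ k^x_\xi = \{u \in L_\alpha[x] : (L_\alpha[x],\in) \models \varphi_m(u,\beta,a)\}, \]
where $\varphi_m$ is the $m$th formula in the language $\{\in\}$. Otherwise $k^x_\xi = \emptyset$.
\end{enumerate}
Both listings are total and uniformly $\Sigma_1$, in the parameters $x$ and $a$, over admissible sets $L_\gamma[x]$ with $\gamma > \omega$. Both depend only on the degree of $x$. For (B), this is because $x \equiv_T y$ implies that $L_\alpha[x] = L_\alpha[y]$ for all $\alpha \geq \omega$. By reflection, (B) lists every set which is definable in $(L[x],\in)$ from $a$ and an ordinal.

Given either listing, let $B$ be the set of $t \geq_T a$ such that, for some ordinal $\xi$,
\begin{equation}\tag{$*$}
R(k^t_\xi,t) = t \quad \text{and} \quad \forall \zeta < \xi \ \ R(k^t_\zeta,t) \not\equiv_T t.
\end{equation}
Let $B_0$ be the set of those $t \geq_T a$ for which this holds with $\xi < \omega_1^t$.

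\begin{lemma}\label{lem:sel}
The set $B$ is $\Sigma^1_2(a)$, the set $B_0$ is $\Pi^1_1(a)$, and each contains at most one real from each degree. If $x \geq_T a$ and $R(k^x_\xi,x) = x$, then $B$ meets the degree of $x$. If also $\xi < \omega_1^x$, then so does $B_0$.
\end{lemma}
\begin{proof}
Condition $(*)$ is $\Sigma_1$ in $t$, $a$, and $\xi$. So $B$ is $\Sigma_1$-definable from $a$, and hence $\Sigma^1_2(a)$. The set $B_0$ is $\Pi^1_1(a)$ by the Spector--Gandy theorem.

Given $x \geq_T a$, let $\zeta$ be the least ordinal, if there is one, such that $t = R(k^x_\zeta,x)$ is Turing equivalent to $x$. Both $\zeta$ and $t$ depend only on the degree of $x$. Hence $t$ is the unique real of this degree satisfying $(*)$, and its witness is $\zeta$. If there is no such $\zeta$, then $B$ misses the degree. Finally, if $R(k^x_\xi,x) = x$, then $\zeta$ exists and $\zeta \leq \xi$.
\end{proof}

It remains to find arbitrarily powerful reals $x$ with $R(k,x) = x$ for a listed key $k$. We will find them in generic extensions.

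\subsection{Forcing with tagged trees}

In this subsection the ground model satisfies ZFC. Fix a real $z$ and a sequence $(F_i)_{i<\omega}$ of nonempty sets, such that each member of each $F_i$ is a nonempty set of ordinals. We use the following variant of Steel's forcing.

A condition is a finite function $p$ whose domain is a set of nonempty strings in $\omega^{<\omega}$, closed under taking nonempty initial segments, such that
\[ p(\langle i\rangle) = F_i \qquad \text{and} \qquad p(\sigma\cat j) \in p(\sigma) \quad (\sigma \text{ nonempty}) \]
whenever the left-hand sides are defined. We call $p(\sigma)$ the \emph{tag} of $\sigma$. Thus tags at length two are nonempty sets of ordinals, and tags at greater lengths are ordinals. We write $p' \leq p$ if $p'$ extends $p$.

Let $f$ be the union of a generic filter, and let $U_i = \{\sigma : \langle i\rangle\cat\sigma \in \dom f\}$. By density, every $\langle i \rangle$ is in $\dom f$, and every member of $f(\sigma)$ is the tag of a child of $\sigma$. So $U_i$ codes $F_i$. For $D \subseteq \omega$, let
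\[ y_D = z \oplus \{ \langle i,\sigma\rangle : i \in D,\ \sigma \in U_i \}. \]
Here $\oplus$ interleaves bits, and we use a computable pairing function with $\langle i,\sigma\rangle \geq i$.

Fix $D$ in the ground model, and call a string \emph{relevant} if its first entry is in $D$. For an ordinal $\alpha$, the \emph{$\alpha$-trace} $p^\alpha$ of a condition $p$ is obtained by restricting $p$ to the relevant strings, and then replacing the following tags by a new symbol $\infty$:
\begin{itemize}
\item each tag at length two whose least element is at least $\omega\cdot\alpha$;
\item each tag at length three or more which is at least $\omega\cdot\alpha$.
\end{itemize}
If $p^\alpha = q^\alpha$ and $\beta \leq \alpha$, then $p^\beta = q^\beta$. The next two lemmas adapt Steel's retagging lemma.

\begin{lemma}\label{lem:retag}
If $p^\alpha = q^\alpha$, $\beta < \alpha$, and $p' \leq p$, then there is $q' \leq q$ with $(q')^\beta = (p')^\beta$.
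\end{lemma}
\begin{proof}
Let $\ell$ bound the lengths of the strings in $\dom p'$. We extend $q$ by tagging each relevant $\tau \in \dom p' \setminus \dom p$. Let $\sigma$ be the longest initial segment of $\tau$ in $\dom p$. If there is no such $\sigma$, or if $p(\sigma) = q(\sigma)$, let $q'(\tau) = p'(\tau)$. Otherwise $p^\alpha(\sigma) = q^\alpha(\sigma) = \infty$, so $|\sigma| \geq 2$, and we let
\[ q'(\tau) = \begin{cases}
\min q(\sigma) & \text{if } |\tau| = 3, \\
p'(\tau) & \text{if } |\tau| > 3 \text{ and } p'(\tau) < \omega\cdot\beta, \\
\omega\cdot\beta + (\ell - |\tau|) & \text{if } |\tau| > 3 \text{ and } p'(\tau) \geq \omega\cdot\beta.
\end{cases} \]
In the first case $|\sigma| = 2$, and both $p'(\tau) \in p(\sigma)$ and $q'(\tau) \in q(\sigma)$ are at least $\omega\cdot\alpha$. So the $\beta$-traces agree at $\tau$ in all three cases.

It remains to check that, in the last two cases, $q'(\tau)$ is less than the tag of the parent $\tau^-$. If $\tau^- = \sigma$ or $|\tau^-| = 3$, then $q'(\tau^-) \geq \omega\cdot\alpha \geq \omega\cdot\beta + \omega > q'(\tau)$. Otherwise $\tau^-$ also falls under one of the last two cases. If $p'(\tau) \geq \omega\cdot\beta$, then $q'(\tau^-) = q'(\tau) + 1$. If $p'(\tau) < \omega\cdot\beta$, then $q'(\tau^-)$ is either $p'(\tau^-)$ or at least $\omega\cdot\beta$, and so exceeds $q'(\tau) = p'(\tau)$.
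\end{proof}

By a \emph{sentence} we mean an infinitary propositional sentence in the ground model, built from the basic sentences ``$\tau \notin \dom f$'', for relevant $\tau$, by negation and set-sized conjunction. Basic sentences have rank $1$, negation adds $1$ to the rank, and the rank of a conjunction is the supremum of $1$ and the ranks of the conjuncts. The other connectives are abbreviations.

\begin{lemma}\label{lem:rank}
If $\varphi$ has rank at most $\alpha$ and $p^\alpha = q^\alpha$, then $p \Vdash \varphi$ if and only if $q \Vdash \varphi$.
\end{lemma}
\begin{proof}
We argue by induction on $\varphi$. A condition fails to force ``$\tau \notin \dom f$'' exactly when it has an extension with $\tau$ in its domain. This passes between $p$ and $q$ by Lemma \ref{lem:retag} with $\beta = 0$. Conjunctions are immediate. Suppose that $\varphi$ is $\neg\psi$, where $\psi$ has rank $\beta < \alpha$. If $p \not\Vdash \varphi$, then some $p' \leq p$ forces $\psi$. Lemma \ref{lem:retag} gives $q' \leq q$ with the same $\beta$-trace, and $q' \Vdash \psi$ by induction. So $q \not\Vdash \varphi$. The converse is symmetric.
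\end{proof}

Recall that an \emph{$\varepsilon$-number} is an ordinal $\eta$ with $\omega^\eta = \eta$. It is a limit ordinal and satisfies $\omega\cdot\eta = \eta$. We now show that $y_D$ codes few sets of rank below $\eta$, provided that each family used in $y_D$ is either small or lies entirely above $\eta$.

\begin{lemma}\label{lem:count}
Let $\kappa$ be an infinite cardinal and $\eta < \kappa^+$ an $\varepsilon$-number. Suppose that for each $i \in D$, either $|F_i| \leq \kappa$, or every member of $F_i$ has least element at least $\eta$. Then there is a set $S$ of size at most $\kappa$ such that the following is forced: every ground-model set of rank less than $\eta$ which belongs to $C(y_D)$ belongs to $S$.
\end{lemma}
\begin{proof}
Fix $e$. Since $z$ and $D$ are in the ground model, arithmetical statements about $y_D$ are expressed by sentences of finite rank. Let $\upsilon_\sigma$ express that $\Phi_e^{y_D}(\sigma) = 1$. The ranks of the $\upsilon_\sigma$ have a finite bound. By recursion on $s$, let $\psi_{s,\sigma}$ be the sentence
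\[ \bigwedge_{j<\omega}\Big( \upsilon_{\sigma\cat j} \rightarrow \bigvee_{u \in s} \psi_{u,\sigma\cat j} \Big)
\ \wedge \ \bigwedge_{u \in s} \bigvee_{j<\omega} \big( \upsilon_{\sigma\cat j} \wedge \psi_{u,\sigma\cat j} \big). \]
By induction, its rank is less than $\omega\cdot(\rk(s)+1)$. Let $\chi_{e,s}$ say that $\Phi_e^{y_D}$ is the characteristic function of a nonempty tree and that $\psi_{s,\langle\rangle}$ holds. Then $\chi_{e,s}$ expresses that this tree codes $s$, and it has rank less than $\eta$ whenever $\rk(s) < \eta$.

Let $S$ be the set of $s$ of rank less than $\eta$ such that some condition forces some $\chi_{e,s}$. We need only bound its size. Suppose that $s,s' \in S$, $p \Vdash \chi_{e,s}$, $q \Vdash \chi_{e,s'}$, and $p^\eta = q^\eta$. By Lemma \ref{lem:rank}, $p$ forces both sentences, and so $s = s'$. Thus each pair consisting of an index $e$ and an $\eta$-trace accounts for at most one member of $S$.

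An $\eta$-trace is a finite function on strings. Each of its values is $\infty$, one of the sets $F_i$, a member of some $F_i$ with $|F_i| \leq \kappa$, or an ordinal below $\omega\cdot\eta = \eta$. So there are at most $\kappa$ traces, and $|S| \leq \kappa$.
\end{proof}

We can now build a real which is spelled out by its own degree.

\begin{proposition}[ZFC + GCH]\label{prop:code}
Let $M$ be an inner model of ZFC with weak covering. There is a key $k \in M$, definable in $M$ from an ordinal, with the following property. For every real $z$ and ordinal $\theta$, some set forcing adds a real $x \geq_T z$ with $\omega_1^x > \theta$ and $R(k,x) = x$.
\end{proposition}
\begin{proof}
Let $\kappa_n = \aleph_{\omega\cdot(n+1)}$ and $\lambda = \sup_n \kappa_n$. Let $\varepsilon_\xi$ be the $\xi$th $\varepsilon$-number, so that $|\varepsilon_\xi| = \max(|\xi|,\aleph_0)$ and $\varepsilon_\xi\cdot 2 < \varepsilon_{\xi+1}$. For $\xi < \lambda$, define
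\[ k(\xi) = \{ A \in M : \emptyset \neq A \subseteq [\varepsilon_\xi,\ \varepsilon_\xi\cdot 2) \}. \]
Then $k$ is definable in $M$ from $\lambda$. (The sequence $(\kappa_n)$ need not be in $M$.) The members of $k(\xi)$ have rank less than $\varepsilon_{\xi+1}$. By GCH, $|k(\xi)| \leq \kappa_n$ for $\xi < \kappa_n$. By weak covering, $k(\kappa_n)$ and $k(\kappa_n+1)$ both have size greater than $\kappa_n$.

We may assume that $\theta \geq \varepsilon_\lambda$. Let $\lambda_0 = 0$ and $\lambda_{n+1} = \kappa_n + 2$, and force as above with
\[ F_0 = \{\{\theta\}\}, \qquad F_{2n+1} = \bigcup_{\lambda_n \leq \xi < \kappa_n} k(\xi), \qquad F_{2n+2} = k(\kappa_n+1). \]
Note that the sets $k(\kappa_n)$ have been left out. We claim that in the extension, for every $n$,
\begin{equation}\tag{$**$}
k(\kappa_n) \not\subseteq C(y_\omega) \qquad \text{and} \qquad k(\kappa_n+1) \not\subseteq C(y_{\omega\setminus\{2n+2\}}).
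\end{equation}
Both follow from Lemma \ref{lem:count} with $\kappa = \kappa_n$. In the ground model, the families $F_0,\dots,F_{2n+1}$ have size at most $\kappa_n$. For the first statement take $D = \omega$ and $\eta = \varepsilon_{\kappa_n+1}$; every member of $F_i$ for $i \geq 2n+2$ has least element at least $\eta$. For the second take $D = \omega\setminus\{2n+2\}$ and $\eta = \varepsilon_{\kappa_n+2}$; now the same holds for $i \geq 2n+3$. In each case, the family in $(**)$ consists of more than $\kappa_n$ sets of rank less than $\eta$, so it is not contained in the set $S$ given by the lemma.

Work in the extension. For $r \subseteq \omega$, let $D(r) = \omega \setminus \{2n+2 : n \notin r\}$. By our choice of pairing function, the $m$th bit of $y_{D(r)}$ depends only on the bits of $r$ below $m$. So we can define, one bit at a time, a real $x$ such that
\[ x = y_{D(x)}. \]
This recursion is computable from $y_\omega$. If $n \notin x$, then it never consults $U_{2n+2}$, and so it is computable from $y_{\omega\setminus\{2n+2\}}$. By $(**)$, we have $\kappa_n \in Z(k,x)$ for all $n$, and $\kappa_n + 1 \in Z(k,x)$ for all $n \notin x$.

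On the other hand, $x$ computes $z$, and it computes $U_i$ for each $i \in D(x)$. For these $i$ we have $F_i \subseteq C(x)$. Taking $i = 0$ gives $\theta \in C(x)$, so $\theta < \omega_1^x$. The other values of $i$ show that $Z(k,x)$ has no further elements. Hence
\[ Z(k,x) = \{\kappa_n : n < \omega\} \cup \{\kappa_n + 1 : n \notin x\}. \]
The limit ordinals in this set are the $\kappa_n$, and so $R(k,x) = x$.
\end{proof}

\subsection{Selectors from the failure of determinacy}

\begin{proof}[Proof of Theorem \ref{thm:selector}]
First we show that determinacy rules out selectors. Suppose that $B$ is a cofinal selector which is coanalytic or $\bfSigma^1_2$, and that all sets in the same pointclass are determined. The sets
\[ \{x : \exists t \equiv_T x \ (t \in B \wedge t(n) = i)\} \]
are degree-invariant and lie in that pointclass. For each $n$, one of the two is cofinal and so contains a cone. The intersection of these cones contains at most one member of $B$, contradicting cofinality.

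Next suppose that analytic determinacy fails. By Theorem \ref{thm:facts}(1), there is a real $a$ with no sharp. Define $B_0$ using listing (A). By Lemma \ref{lem:sel}, we need only show that $B_0$ is cofinal.

Let $z \geq_T a$. The model $L[z]$ satisfies ZFC + GCH, and $a^\sharp$ does not exist there. So by Theorem \ref{thm:facts}(3) we can apply Proposition \ref{prop:code} inside $L[z]$ with $M = L[a]$. Let $\theta$ be the position of the resulting key $k$ in the well-order of $L[a]$. In a generic extension of $L[z]$ there is $x \geq_T z$ with $R(k^x_\theta,x) = x$ and $\theta < \omega_1^x$. By Lemma \ref{lem:sel}, this extension satisfies
\[ \exists t \ (t \geq_T z \wedge t \in B_0). \]
This statement is $\Sigma^1_2(z)$. By Shoenfield absoluteness it holds in $L[z]$, and hence in $V$. This proves (1).

Finally, suppose that $\bfPi^1_2$-determinacy fails. By (1), we may assume that every real has a sharp. By Theorem \ref{thm:facts}(2), there is a real $a$ and an undetermined $\Delta^1_2(a)$ set $A$. Let $z \geq_T a$.

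We claim that in $L[z]$, no inner model containing $a$ has a Woodin cardinal. Otherwise, let $\delta$ be the least ordinal which is Woodin in such a model $W \subseteq L[z]$. Since $\delta$ is definable in $L[z]$ from $a$, and $z^\sharp$ exists, $\delta$ has only countably many subsets in $L[z]$. So in $V$ there is a filter $g \subseteq \mathrm{Col}(\omega,\delta)$ which is generic over $W$. By Shoenfield absoluteness, the $\Sigma^1_2(a)$ and $\Pi^1_2(a)$ definitions of $A$ define the same set in $W[g]$. By Theorem \ref{thm:facts}(5), one of the players has a winning strategy for this set in $W[g]$. For either player, being a winning strategy is a $\Pi^1_2(a)$ property, so the strategy is still winning in $V$. This contradicts the choice of $A$ and proves the claim.

By Theorem \ref{thm:facts}(4), we can apply Proposition \ref{prop:code} inside $L[z]$ with $M = K(a)^{L[z]}$. We get a key $k$, and a real $x \geq_T z$ in a generic extension of $L[z]$, with $R(k,x) = x$. The model $L[x]$ lies between $L[z]$ and this extension, so it is itself a set-generic extension of $L[z]$ \cite[Lemma 15.43]{Jech}. Hence $K(a)^{L[x]} = M$, and $k$ is definable in $L[x]$ from $a$ and an ordinal. So $k = k^x_\xi$ for some $\xi$ in listing (B).

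Define $B$ using listing (B); its definition does not involve $z$. By Lemma \ref{lem:sel}, the extension contains some $t \geq_T z$ in $B$. This is again a $\Sigma^1_2(z)$ statement, so it holds in $V$. Thus $B$ is a $\Sigma^1_2(a)$ cofinal selector, which proves (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bounds are Theorem \ref{thm:analytic} and Proposition \ref{prop:upper}. If analytic determinacy fails, then Theorem \ref{thm:selector}(1) gives a coanalytic cofinal selector. Proposition \ref{prop:examples}(1) then refutes $\CE(\mathrm{analytic})$ and $\CL(\mathrm{analytic})$, and Proposition \ref{prop:examples}(2) refutes $\CE(\mathrm{coanalytic})$. If $\bfPi^1_2$-determinacy fails, then Theorem \ref{thm:selector}(2) and Proposition \ref{prop:examples}(3) refute $\CL(\mathrm{coanalytic})$ and $\IMP(\mathrm{coanalytic})$. All of these counterexamples fail to be CPAC-learnable, and not just SCPAC-learnable, on a cofinal set of oracles.
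\end{proof}

In particular, these five principles fail in Solovay's model over $L$, where every set of reals is measurable and has the property of Baire. So the Axiom of Determinacy in Theorem 4.5 of \cite{AH} cannot be replaced by those consequences of it.

For families more complicated than the coanalytic ones, we have only the lower bound of $\bfPi^1_2$-determinacy. Proposition \ref{prop:code} applies to any inner model with weak covering, so larger core models may give more.

\begin{question}
Does $\IMP(\mathrm{projective})$ imply projective determinacy? Over ZF + DC, does $\IMP$ for all families imply that every degree-invariant set contains or avoids a cone?
\end{question}

\begin{thebibliography}{AABLU20}

\bibitem[AABLU20]{AABLU} S.~Agarwal, N.~Ananthakrishnan, S.~Ben-David, T.~Lechner, and R.~Urner. On learnability with computable learners. In \emph{Algorithmic Learning Theory}, 2020.

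\bibitem[AH24]{AH} S.~Akbari and M.~Harrison-Trainor. Computable learning of natural hypothesis classes. arXiv:2407.16663, 2024. Conference version: PMLR 291:2--21, 2025.

\bibitem[Bar20]{Bard} V.~Bard. Uniform Martin's conjecture, locally. \emph{Proc. Amer. Math. Soc.}, 148:5369--5380, 2020.

\bibitem[CWY10]{CWY} C.~T. Chong, W.~Wang, and L.~Yu. The strength of the projective Martin conjecture. \emph{Fund. Math.}, 207:21--27, 2010.

\bibitem[DJ75]{DJ} K.~Devlin and R.~Jensen. Marginalia to a theorem of Silver. In \emph{Logic Conference, Kiel 1974}, Lecture Notes in Math. 499, 1975.

\bibitem[DKRS23]{DKRS} V.~Delle Rose, A.~Kozachinskiy, C.~Rojas, and T.~Steifer. Find a witness or shatter: the landscape of computable PAC learning. In \emph{Conference on Learning Theory}, PMLR 195:511--524, 2023.

\bibitem[Har78]{Harrington} L.~Harrington. Analytic determinacy and $0^\sharp$. \emph{J. Symbolic Logic}, 43:685--693, 1978.

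\bibitem[Jec03]{Jech} T.~Jech. \emph{Set Theory}. Third edition, Springer, 2003.

\bibitem[JS13]{JS} R.~Jensen and J.~Steel. $K$ without the measurable. \emph{J. Symbolic Logic}, 78:708--734, 2013.

\bibitem[Kec95]{Kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[KS85]{KS} A.~S. Kechris and R.~M. Solovay. On the relative consistency strength of determinacy hypotheses. \emph{Trans. Amer. Math. Soc.}, 290:179--211, 1985.

\bibitem[Man26]{Manthe} S.~Manthe. Sharps in second-order arithmetic. arXiv:2612.34547, 2026.

\bibitem[Mar68]{Martin68} D.~A. Martin. The axiom of determinateness and reduction principles in the analytical hierarchy. \emph{Bull. Amer. Math. Soc.}, 74:687--689, 1968.

\bibitem[Mar70]{Martin70} D.~A. Martin. Measurable cardinals and analytic games. \emph{Fund. Math.}, 66:287--291, 1970.

\bibitem[Mar75]{Martin75} D.~A. Martin. Borel determinacy. \emph{Ann. of Math.}, 102:363--371, 1975.

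\bibitem[McA71]{McAloon} K.~McAloon. Consistency results about ordinal definability. \emph{Ann. Math. Logic}, 2:449--467, 1971.

\bibitem[MSW20]{MSW} S.~M\"uller, R.~Schindler, and W.~H. Woodin. Mice with finitely many Woodin cardinals from optimal determinacy hypotheses. \emph{J. Math. Log.}, 20, 2020. arXiv:1902.05890.

\bibitem[Nee10]{Neeman} I.~Neeman. Determinacy in $L(\mathbb{R})$. In \emph{Handbook of Set Theory}. Springer, 2010.

\bibitem[Sam99]{Sami} R.~L. Sami. Analytic determinacy and $0^\sharp$: a forcing-free proof of Harrington's theorem. \emph{Fund. Math.}, 160:153--159, 1999.

\bibitem[Ste78]{Steel} J.~R. Steel. Forcing with tagged trees. \emph{Ann. Math. Logic}, 15:55--74, 1978.

\bibitem[Ste22]{Sterkenburg} T.~F. Sterkenburg. On characterizations of learnability with computable learners. In \emph{Conference on Learning Theory}, PMLR 178, 2022.

\end{thebibliography}

\end{document}
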